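# Sparse Representation and Blind Separation of Dependent Sources: A Polynomial-Time Algorithm and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much dependence among sparse sources is compatible with efficient blind separation. The sources are bounded and of comparable power, and each is active with a small probability at most $\theta$. Their number is unknown and may exceed the number of sensors. The mixing matrix is incoherent and has controlled spectral norm.

We give a polynomial-time algorithm that, from polynomially many samples, recovers all but any fixed fraction of the sources and mixing vectors to any fixed accuracy. Two conditions replace independence: small groups of sources are seldom active together, and a small random fraction of the sources does not predict most of the others. Neither the supports nor the signs need be independent, and adversarial noise of small constant relative energy is allowed.

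A sharp threshold follows. Suppose that any $l$ sources are active together with probability at most $\theta^{\omega l}$. For every $\omega>1/2$, separation in this sense is possible in polynomial time, however the amplitudes depend on each other. For $\omega=1/2$ it is impossible, even with an orthogonal mixing matrix. Examples also show that the unpredictability condition cannot be omitted and that some sources must be lost.

## 1 Introduction

Sparse representation is a standard approach to blind source separation (BSS) with more sources than sensors [1, 2]. Li, Cichocki, Amari, Shishkin, Cao and Gu [1] estimate a deliberately oversized mixing matrix by clustering, and then find the sources by $l^1$-norm minimization. They argue that the sources then need not be independent or stationary, and that their number need not be known. Their study of synchronized EEG components rests on this claim. Their recoverability analysis, however, assumes that the mixing matrix has already been estimated well.

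Later work leaves a gap here. The identifiability conditions in [3] allow dependent sources, but require samples on exponentially many subspaces. The polynomial-time algorithms of [4, 5] use independent random amplitudes and allow up to about $\sqrt n$ active sources for $n$ sensors. Sum-of-squares algorithms [6, 7] reach near-linear or linear sparsity and allow correlated supports, but require the non-square moments of the sources to vanish. The results of [8], on partly arbitrary supports, and of [9], on almost-linear sparsity, again use independent amplitudes. Distribution-free methods [10, 11] represent the data well but do not identify the sources. We know of no published polynomial-time guarantee beyond $\sqrt n$ active sources when both supports and signs are strongly dependent.

We consider the model

$$X=AS+\Delta, \tag{1}$$

where $X\in R^{n\times N}$ is observed, $A=[a_1,\dots,a_m]$ is the mixing matrix, and $\Delta$ is noise. The source matrix $S$ has rows $s_i$ and columns $s(t)$. A source is *active* when it is nonzero. We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the spectral norm.

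Fix $\varepsilon,\gamma,\alpha,\zeta\in(0,1)$, and let $1/m\le\theta\le\rho$. Let $d$ be the least even integer with $d\ge 2+1/\varepsilon$, and put

$$\beta=\theta^{\varepsilon},\qquad h=d^2,\qquad q=2h,\qquad p=q/(q-1).$$

**Assumption 1:** The columns of $A$ are unit vectors, $|a_i^Ta_j|\le\beta$ for $i\ne j$, and $\rho\|A\|^2\le\beta$.

**Assumption 2:** Let $P_t$ and $E_t$ denote probability and expectation given the columns of $S$ before time $t$. The following hold almost surely.

1. *Amplitudes.* For all $i$ and $t$, $|s_i(t)|\le1$. For all $i$, $N^{-1}\sum_tE_t\,s_i(t)^2\ge\gamma\theta$.
2. *Sparsity.* For every $t$ and every set $T$ of sources with $1\le|T|\le h$,
$$P_t(\text{all sources in }T\text{ are active at time }t)\le\theta\rho^{|T|-1}. \tag{2}$$
3. *Unpredictability.* Take any $t$, any $\lambda\in[0,1]$ and any $\alpha'\in[0,\alpha]$. Put $\sigma_i=\operatorname{sign}(s_i(t))1\{|s_i(t)|>\lambda\}$, and let $J$ contain each index independently with probability $\alpha'$. Call $i$ *predictable* if $|E_t[\sigma_i\mid\sigma_j,\ j\in J\setminus\{i\}]|>\beta$. The expected number of predictable $i$ with $\sigma_i\neq0$ is at most $\zeta\theta m$.

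An **$\eta$-separation** is a list of at most $(1+\eta)m$ pairs $(\hat a,\hat s)$ such that at least $(1-\eta)m$ sources $i$ are matched to distinct pairs satisfying, with a common sign,

$$|\pm\hat a-a_i|\le\eta,\qquad |\pm\hat s-s_i|\le\eta|s_i|.$$

In particular, it determines the number of sources within a factor $1\pm\eta$.

The main result, Theorem 3, computes an $\eta$-separation in polynomial time under these assumptions, provided that $\zeta$, $\theta$ and the noise are small enough. The constant $\alpha$ can be arbitrarily small. Theorem 4 shows that unpredictability is automatic when (2) holds for sets of every size, and Corollary 1 derives the threshold $1/2$.

To see the range covered, take a matrix with $\|A\|^2=O(m/n)$ and coherence $O(\sqrt{\log m/n})$, such as a typical matrix with random unit columns. Put $k=\theta m$, the bound on the mean number of active sources. If $m=O(n)$, we can allow $k$ proportional to $n$, with $\rho=\theta^c$ for any fixed $c\in(0,1]$. If $m$ is polynomial in $n$ and $\rho=\theta$, we can allow $k=n^{1-c}$.

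Section 2 introduces a convex form of sparse representation, and Section 3 compares its solution with the true factorization. Section 4 proves the separation theorems. Section 5 gives examples, including the impossibility results, and Section 6 concludes.

## 2 Sparse representation with an unspecified number of basis vectors

For rows $f,g\in R^N$ we use the normalization

$$\langle f,g\rangle=\frac1{\theta N}\sum_tf(t)g(t),\qquad \|f\|_r^r=\frac1{\theta N}\sum_t|f(t)|^r.$$

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2^2$ are summed over rows. Each $U\in R^{n\times N}$ defines a polynomial $F_U(u)=\|u^TU\|_q^q$ in $u\in R^n$.

**Constants.** We first choose a small $\delta>0$, depending only on $\varepsilon,\gamma,\eta$. We then set

$$\tau=\delta^{12},\quad \zeta=\frac{\gamma\tau}4,\quad K=\lceil1/\alpha\rceil,\quad C_0=\frac{32K}{\gamma^2},\quad \kappa=\frac{\tau}{C_0},\quad \nu=\frac{\tau^2}{C_0}.$$

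Next we choose a large even degree $D$, and last a small $\theta_0$. Until the end of the proof of Theorem 3, Assumptions 1 and 2 are in force, together with

$$\theta\le\theta_0,\qquad N\ge m^{4q},\qquad \|\Delta\|_2^2\le\nu m.$$

Thus $\beta$ and $1/m$ are as small as we wish compared with the other constants. Constants in $O(\cdot)$ depend only on $\varepsilon,\gamma$. Constants written $C,C'$ may also depend on $\alpha$.

**Pseudo-measures.** Write $f\preceq g$ if, on the unit sphere, $g-f$ is a sum of squares of polynomials of degree at most $D/2$. Every sum of squares used below has degree bounded independently of $\theta,m,n,N$, and $D$ is chosen to exceed these bounds.

A *pseudo-measure* is a linear functional $M$ on polynomial functions of degree at most $D$ on the sphere, with $M(f)\ge0$ whenever $f\succeq0$. Every finite measure is a pseudo-measure, and every pseudo-measure satisfies the Cauchy–Schwarz inequality.

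Put $z_i=a_i^Tu$. We use three standard facts.

* **(F1)** A nonnegative homogeneous polynomial in two variables is a sum of squares. Hence inequalities between such polynomials hold for $\preceq$ after polynomials are substituted for the variables. In particular, $x^r\ge y^r+ry^{r-1}(x-y)$ gives Jensen's inequality $(Ef)^r\preceq Ef^r$ for even $r$.
* **(F2)** A polynomial $\psi(z)$ that is nonnegative on $[-1,1]$ equals $\Sigma_0+(1-z^2)\Sigma_1$, with $\Sigma_0,\Sigma_1$ sums of squares. Since $1-z_i^2=|u-z_ia_i|^2$ on the sphere, $\psi(z_i)\succeq0$.
* **(F3)** Products of sums of squares are sums of squares. Hence $\pm f\preceq F$ and $\pm g\preceq G$ imply $\pm fg\preceq FG$.

**Lemma 1** *We have $\sum_iz_i^{2r}\preceq\|A\|^2$ for $r\ge1$, and $\sum_iz_i^{2r}\preceq1+\beta$ for $r\ge d$.*

*Proof.* By (F2), it suffices to treat $r=1$, which is immediate, and $r=d$. The Gram matrix of the vectors $a_i^{\otimes d}$ has row sums at most

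$$1+\beta^{d-2}|A^Ta_i|^2\le1+\theta\|A\|^2\le1+\beta.$$

So $(1+\beta)|u|^{2d}-\sum_iz_i^{2d}$ is a positive semidefinite quadratic form in $u^{\otimes d}$. ∎

Regarding the basis as a measure on the sphere makes sparse factorization convex [12], although generally intractable. We relax the measure to a pseudo-measure; a related relaxation is used for compression in [11]. We also replace the $l^1$ norm by the nearby $l^p$ norm. In dual form, the cost is

$$\Phi(M)=\max_U\Big[\langle X,U\rangle-\frac1qM(F_U)-\kappa\|U\|_2^2\Big]+\frac1qM(1). \tag{3}$$

Write $\bar u=u^{\otimes d}$.

**Algorithm outline 1:**

*Step 1.* Minimize $\Phi(M)$, to additive error $\tau$, over pseudo-measures with $\|M(\bar u\bar u^T)\|\le4$.

*Step 2.* Draw a standard Gaussian tensor $g$ of order $2d$, and form the matrix $M_g=M\big((g^Tu^{\otimes2d})\,\bar u\bar u^T\big)$. Reshape a top eigenvector of $M_g$ into an $n\times n^{d-1}$ matrix, and record its top left singular vector.

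*Step 3.* Repeat Step 2 $N(2n)^{C_1}$ times, where $C_1=C_1(d,\delta)$ is large. The recorded unit vectors form the oversized basis $\mathcal B$. End

The spectral constraint and the Gaussian rounding are due to Ma, Shi and Steurer [7].

The map $x\mapsto M((u^Tx)^q)$ is convex, since its second directional derivatives are values of $M$ on squares. The inner problem in (3) is therefore strongly concave, and $\Phi$ is convex. The feasible set is a bounded spectrahedron of polynomial dimension. So Step 1 takes polynomial time by the ellipsoid method [13]. We use the usual conventions for numerical linear algebra and Gaussian sampling.

## 3 Comparison of the relaxed solution and the true factorization

We construct an almost optimal dual variable for (3). The natural candidate is $A\varphi(S)$, where $\varphi(s)=\operatorname{sign}(s)|s|^{p-1}$. It can fail because dependent sources may add coherently in some direction. We therefore split the sources into $K$ random groups, and replace each source by its innovation within its group.

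**Lemma 2** *Fix $t$ and the earlier columns, and write $s=s(t)$ and $E=E_t$. There are functions $\tilde y_i$ and $\xi_i$ of $s$ with the following properties.*

1. *$|\tilde y_i|\le|\varphi(s_i)|+\xi_i$, where $0\le\xi_i\le\beta$ and $E\xi_i\le\theta$.*
2. *$E\sum_i1\{s_i\ne0\}\,|\tilde y_i-\varphi(s_i)|\le(\zeta+\beta)\theta m$.*
3. *$E|\tilde y_i\tilde y_j|\le4\theta\beta$ for $i\ne j$, and $E|\sum_ic_i\tilde y_ia_i|^2\le K\theta\sum_ic_i^2$ for all real $c_i$.*
4. *Let $f_i=\psi_i(z_i)$, where the $\psi_i$ are polynomials of bounded degree with $|\psi_i(z)|\le|z|$ on $[-1,1]$. Then, with $C$ independent of these polynomials and of their degree,*
$$E\Big(\sum_if_i\tilde y_i\Big)^q\preceq C\theta\Big(\sum_if_i^q+\beta\Big).$$

*Proof.* Choose $\lambda$ so that $\lambda^{p-1}$ is uniform on $[0,1]$, and define $\sigma_i$ as in Assumption 2.3. The average of $\sigma_i$ over $\lambda$ is $\varphi(s_i)$.

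Give the sources independent uniform labels in $[0,1)$. Group them by the $K$ consecutive intervals of length $1/K$, and order each group by label. Let $J_i$ be the set of predecessors of $i$ in its group. For fixed labels and $\lambda$, put

$$\mu_i=E[\sigma_i\mid\sigma_{J_i}],\qquad \chi_i=1\{|\mu_i|\le\beta\},\qquad e_i=\chi_i(\sigma_i-\mu_i).$$

Let $\tilde y_i$ and $\xi_i$ be the averages of $e_i$ and of $\chi_i|\mu_i|$ over the labels and $\lambda$.

Part 1 follows from $E|\mu_i|\le E|\sigma_i|\le\theta$.

Given the label of $i$, the set $J_i$ contains each other index independently with some probability $\alpha'$. This $\alpha'$ is uniform on $[0,1/K)$ for every $i$. By Assumption 2.3, the average of $E\sum_i(1-\chi_i)|\sigma_i|$ is at most $\zeta\theta m$. Since $|e_i-\sigma_i|\le(1-\chi_i)|\sigma_i|+\beta$, part 2 follows.

Part 1 and (2) give $E|\tilde y_i\tilde y_j|\le\theta\rho+3\theta\beta\le4\theta\beta$. Within each group, the $e_i$ are martingale differences with $Ee_i^2\le\theta$. Orthogonality within groups, Cauchy–Schwarz across groups, and Jensen's inequality give the rest of part 3.

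For part 4, put $Q=\sum_if_i^21\{s_i\ne0\}$. We first prove

$$E\Big(\sum_if_i\tilde y_i\Big)^q\preceq C\,EQ^h. \tag{4}$$

This is a sum-of-squares version of the martingale inequalities of Burkholder [14]. By Jensen's inequality, at the cost of a factor $K^q$, it suffices to treat one group with fixed labels and $\lambda$.

Number this group in order, and set

$$\pi_i=E[\sigma_i^2\mid\sigma_1,\dots,\sigma_{i-1}],\qquad Z_i=\sum_{j\le i}f_je_j,\qquad V_i=\sum_{j\le i}f_j^2\pi_j.$$

Let $Z$ and $V$ be the final sums. We have $|e_i|\le2$, and the conditional variance of $e_i$ is at most $\pi_i$. Apply (F1) to

$$(x+y)^q\le x^q+qx^{q-1}y+C(x^{q-2}y^2+y^q)$$

with $x=Z_{i-1}$ and $y=f_ie_i$, and sum over $i$. The linear terms have mean zero, so

$$EZ^q\preceq C\sum_iE[Z_{i-1}^{q-2}f_i^2\pi_i]+C\,EQ^h\preceq C\,E[Z^{q-2}V]+C\,EQ^h.$$

The second step is conditional Jensen, since $Z_{i-1}=E[Z\mid\sigma_1,\dots,\sigma_{i-1}]$. As $h$ is even, (F1) gives $CZ^{q-2}V\preceq\frac12Z^q+C'V^h$. Thus $EZ^q\preceq C(EV^h+EQ^h)$.

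The polynomial $V_i$ is determined by $\sigma_1,\dots,\sigma_{i-1}$. Telescoping and (F3) therefore give

$$EV^h\preceq h\sum_iE[V_i^{h-1}f_i^2\pi_i]=h\sum_iE[V_i^{h-1}f_i^2\sigma_i^2]\preceq hE[V^{h-1}Q]\preceq\tfrac12EV^h+C\,EQ^h.$$

This proves (4).

Now expand $EQ^h$ over $h$-tuples of indices, and classify the tuples by the partition that records equal indices. The partition with one block contributes at most $\theta\sum_if_i^q$. By (2), a partition with $l\ge2$ blocks, of sizes $r_1,\dots,r_l$, contributes at most

$$\theta\rho^{l-1}\prod_{j=1}^l\sum_iz_i^{2r_j}$$

in the order $\preceq$. If some $r_j\ge d$, Lemma 1 bounds this by $2\theta\beta^{l-1}\le2\theta\beta$. Otherwise $l>d$, and the bound is $(\rho\|A\|^2)^l\le\beta^d\le\theta\beta$. The number of partitions depends only on $h$. ∎

Part 4 loses a large constant factor. The next theorem removes this loss: the coefficient of the main term in (8) is exactly one. Put $w_i=\|s_i\|_p$ and $w=\sum_iw_i$.

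**Theorem 1** *With probability at least $1-1/(2m)$, all $w_i$ and all $\|s_i\|_2^2$ lie in $[\gamma/2,2]$, and there are rows $y_1,\dots,y_m$ with the following properties. For every $c\in[-2,2]^m$, with $U_c=\sum_ic_ia_iy_i$,*

$$\|y_i\|_q\le1+\tau\ \text{ for all }i,\qquad \sum_i|\langle s_i,y_i\rangle-w_i|\le\tau m, \tag{5}$$

$$\|U_c\|_2^2\le C_0m, \tag{6}$$

$$\|a_i^TU_c-c_iy_i\|_q\le\tau\ \text{ for all }i, \tag{7}$$

$$F_{U_c}\preceq\sum_ic_i^qz_i^q+\tau. \tag{8}$$

*Proof.* Apply Lemma 2 at each time to obtain rows $\tilde y_i$ and $\xi_i$. Consider the sums $(\theta N)^{-1}\sum_tG(t)$, where $G$ is a product of two or of $q$ entries of $\tilde y$, or one of

$$s_i^2,\qquad 1\{s_i\ne0\},\qquad \xi_i,\qquad 1\{s_i\neq0\}|\tilde y_i-\varphi(s_i)|.$$

There are at most $6m^q$ such sums, and $|G|\le2^q$. The differences $G(t)-E_tG(t)$ are orthogonal. By Chebyshev's inequality, every sum is within $\beta m^{-q}$ of $(\theta N)^{-1}\sum_tE_tG(t)$, except with probability at most $6\cdot4^qm^{3q+4}/N\le1/(2m)$. We work on this event.

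We have $\gamma/2\le\|s_i\|_2^2\le w_i^p\le2$, which gives the stated ranges. Define $y_i=\tilde y_i/w_i^{p-1}$, and note that $w_i^{p-1}\ge\gamma/2$. Also,

$$\|\varphi(s_i)\|_q=w_i^{p-1},\qquad \langle s_i,\varphi(s_i)\rangle=w_i^p,\qquad \|\xi_i\|_q^q\le2\beta^{q-1}.$$

Parts 1 and 2 of Lemma 2 give $\|y_i\|_q\le1+O(\sqrt\beta)$ and $\sum_i|\langle s_i,y_i\rangle-w_i|\le(2/\gamma)(\zeta+2\beta)m$. This proves (5). Part 3 gives (6).

For polynomials $f_i$ as in part 4, and simultaneously for all $c\in[-2,2]^m$,

$$\Big\|\sum_ic_if_iy_i\Big\|_q^q\preceq C\Big(\sum_if_i^q+\beta\Big). \tag{9}$$

Indeed, the factors $c_i/w_i^{p-1}$ are bounded by $4/\gamma$ and can be absorbed by scaling. Replacing the $m^q$ empirical moments by averaged conditional moments costs $O(\beta)$, since $\pm f_{i_1}\cdots f_{i_q}\preceq1$.

To prove (7), take $f_i=0$ and $f_j=z_j$ for $j\ne i$, and evaluate (9) at $u=a_i$. Lemma 1 gives $\sum_{j\ne i}(a_i^Ta_j)^q\le\beta$. So the $q$th power of the left side of (7) is at most $2C\beta$.

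To prove (8), split $z$ into a small part and a large part:

$$\psi_0(z)=z(1-z^{2d})^L,\qquad \psi_1(z)=z-\psi_0(z).$$

On $[-1,1]$ both are bounded in modulus by $|z|$. Moreover $|\psi_1(z)|\le Lz^{2d}$, and $\epsilon_L=\max|\psi_0|$ tends to zero as $L\to\infty$.

Since $\psi_0^q\le\epsilon_L^2z^{2d}$, inequality (9) and Lemma 1 give

$$\Big\|\sum_ic_i\psi_0(z_i)y_i\Big\|_q^q\preceq C(\epsilon_L^2+\beta). \tag{10}$$

For the large part we expand directly. If $i_1,\dots,i_q$ are not all equal, part 3 of Lemma 2 shows that $(\theta N)^{-1}\sum_ty_{i_1}(t)\cdots y_{i_q}(t)=O(\beta)$. By (F2) and (F3), these terms contribute at most $O(\beta)(L\sum_iz_i^{2d})^q$ in total. The terms with equal indices are $c_i^q\psi_1(z_i)^q\|y_i\|_q^q$. Therefore

$$\Big\|\sum_ic_i\psi_1(z_i)y_i\Big\|_q^q\preceq\sum_ic_i^qz_i^q+O(\sqrt\beta+L^q\beta). \tag{11}$$

Combine (10) and (11) using $(x+y)^q\le(1+2^{-q-3}\tau)x^q+C_\tau y^q$, and note that $\sum_ic_i^qz_i^q\preceq2^{q+1}$. Taking first $L$ large and then $\theta_0$ small gives (8). The choice of $L$ also fixes $D$. ∎

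From now on we work on the event of Theorem 1. By (5)–(7) and the noise bound,

$$\langle X,U_c\rangle=\sum_ic_iw_i+O(\tau m),\qquad \kappa\|U_c\|_2^2\le\tau m. \tag{12}$$

Put $\operatorname{dist}(b,b')=\min(|b-b'|,|b+b'|)$. Distinct columns of $A$ are at distance at least $1$.

**Theorem 2** *With probability at least $1-1/(2m)$ over the Gaussian draws, all but $O(\delta^6m)$ columns of $A$ are within distance $O(\delta^3)$ of a member of $\mathcal B$.*

*Proof.* Let $M_0$ be the measure with mass $w_i$ at $a_i$. It is feasible by the Gram matrix bound in Lemma 1. For any row $f$, Hölder's and Young's inequalities give

$$\langle s_i,f\rangle-w_i\|f\|_q^q/q\le w_i(1-1/q).$$

Also $\langle\Delta,U\rangle-\kappa\|U\|_2^2\le\tau m$ for every $U$. Thus $\Phi(M_0)\le w+\tau m$, and the computed $M$ satisfies $\Phi(M)\le w+2\tau m$. Taking $U=0$ in (3) shows that $M(1)=O(m)$.

Put $v_i=M(z_i^q)$. Substituting $U_c$ in (3), and using (8) and (12), gives

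$$\sum_i\Big[(c_i-1)w_i-\frac{c_i^q-1}{q}v_i\Big]+\frac1q\Big[M(1)-\sum_iv_i\Big]\le O(\tau m).$$

Let $I=\{i:v_i<w_i/2\}$. Take $c_i=1+1/(2q)$ on $I$ and $c_i=1$ elsewhere. Since $c_i^q\le\sqrt e$, each summand with $i\in I$ is at least $w_i/(6q)$. Lemma 1 gives $M(1)\ge\sum_iM(z_i^{2d})-O(\beta m)$. Hence

$$|I|+\sum_iM(z_i^{2d}-z_i^q)=O(\tau m).$$

All terms are nonnegative. So all but $O(\delta^6m)$ indices satisfy

$$v_i\ge\gamma/4,\qquad M(z_i^{2d}-z_i^q)\le\delta^6.$$

Fix such an index. Put $\bar a=a_i^{\otimes d}$ and $M_i=M(z_i^{2d}\bar u\bar u^T)$. This matrix is positive semidefinite, with trace $M(z_i^{2d})\le4$. The number $\Lambda=\bar a^TM_i\bar a=M(z_i^{4d})$ is at least $v_i$, so it is within $\delta^6$ of the trace. It follows that $\|M_i-\Lambda\bar a\bar a^T\|\le3\delta^3$.

We use the matrix Gaussian series bound [15]. For symmetric $r\times r$ matrices $B_j$ and independent standard Gaussians $g_j$, it states that

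$$E\Big\|\sum_jg_jB_j\Big\|\le\Big\|\sum_jB_j^2\Big\|^{1/2}\sqrt{2\log(2r)}.$$

For $M_g$, the factor $\|\sum_jB_j^2\|^{1/2}$ is the maximum of $M\big((v^T\bar u)(G^Tu^{\otimes3d})\big)$ over unit tensors $v$ and $G$. If $G_j$ are the order-$d$ slices of $G$, Lagrange's identity gives $(G^Tu^{\otimes3d})^2\preceq\sum_j(G_j^T\bar u)^2$. By Cauchy–Schwarz and the spectral constraint, the factor is at most $4$. Thus $E\|M_g\|\le R:=4\sqrt{2\log(2n^d)}$.

Write $g=g_0a_i^{\otimes2d}+g'$ with $g_0$ and $g'$ independent. Then $M_g=g_0M_i+M_{g'}$, and $E\|M_{g'}\|\le R$ by Jensen's inequality. With probability at least $\frac12(2n)^{-C_1}$, both $\|M_{g'}\|\le2R$ and $g_0\ge2R/\delta^3$ hold. In that case

$$\|M_g/g_0-\Lambda\bar a\bar a^T\|\le4\delta^3.$$

Since $\Lambda\ge\gamma/4$, the top eigenvector is within $O(\delta^3)$ of $\pm\bar a$. The recorded vector is then within $O(\delta^3)$ of $\pm a_i$. The probability that some such index is missed in all repetitions is at most $me^{-N/2}\le1/(2m)$. ∎

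## 4 Blind separation of dependent sources

The basis $\mathcal B$ contains repetitions and possibly many spurious vectors. As proposed in [1], we let a second sparse representation discard what is not needed.

Small errors in the basis vectors can add coherently when the sources are dependent. We therefore measure the residual by

$$\operatorname{Res}(Y)=\max_{U\in\mathcal U}\big[\langle Y,U\rangle-\kappa\|U\|_2^2\big]\ \ge0,$$

where $\mathcal U$ consists of all $U$ with $M(F_U)\le2M(1)$ for every pseudo-measure $M$. This set is convex, and semidefinite programming gives a separation oracle for it. Testing with point masses shows that

$$\|b^TU\|_q\le2|b|\qquad(U\in\mathcal U,\ b\in R^n). \tag{13}$$

By (8) and Lemma 1, $U_c\in\mathcal U$ for all $c\in[-1,1]^m$.

**Algorithm outline 2:**

*Step 1.* Compute $\mathcal B$ by Algorithm 1.

*Step 2.* Find rows $f_b$, $b\in\mathcal B$, that minimize to additive error $\tau$ the convex function

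$$\sum_b\|f_b\|_p+2\operatorname{Res}\Big(X-\sum_bbf_b\Big). \tag{14}$$

Call $\|f_b\|_p$ the *weight* of $b$.

*Step 3.* Call $b\in\mathcal B$ *heavy* if the total weight within distance $2\delta$ of $b$ is at least $\gamma/4$. Choose as centers a maximal family of heavy vectors with mutual distances greater than $1/4$.

*Step 4.* For each center $\hat a$, sum $\operatorname{sign}(b^T\hat a)f_b$ over all $b$ within distance $4\delta$ of $\hat a$. Clip the entries to $[-1,1]$ to obtain $\hat s$, and output $(\hat a,\hat s)$. End

**Theorem 3** *For all $\varepsilon,\gamma,\eta\in(0,1)$ there is $\zeta>0$ such that, for every $\alpha\in(0,1)$, there are $\theta_0,\nu>0$ with the following property. Suppose that Assumptions 1 and 2 hold, $1/m\le\theta\le\theta_0$, and $N\ge m^{4q}$. Let the noise be any matrix, possibly depending on $A$ and $S$, with squared Frobenius norm at most $\nu\theta mN$.*

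*Then Algorithm 2 returns an $\eta$-separation with probability at least $1-1/m$. It uses only $X$, $\theta$ and the constants $\varepsilon,\gamma,\eta,\alpha$. Its running time is polynomial in $n$ and $N$, with an exponent depending on these constants.*

*Proof.* The set $\mathcal B$ has polynomial size and (14) is a convex program, which gives the running time. We assume the conclusions of Theorems 1 and 2. Let $W$ be the total weight of the computed solution, and let $\varrho$ be its value of $\operatorname{Res}$.

*The residual is small.* For each column found in Theorem 2, assign $\pm s_i$ to a nearby member of $\mathcal B$, and assign zero to all other members. This choice has total weight at most $w$. By (13) and the noise bound, its value of $\operatorname{Res}$ is $O(\delta^3m)$. Thus

$$W+2\varrho\le w+O(\delta^3m). \tag{15}$$

Testing the computed residual with $\pm U_c$, and using (12), gives

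$$\Big|\sum_ic_iw_i-\sum_b\langle f_b,b^TU_c\rangle\Big|\le\varrho+O(\tau m)\qquad(c\in[-1,1]^m). \tag{16}$$

For $c=\mathbf 1$, inequality (8) gives $\|b^TU_{\mathbf 1}\|_q\le1+2\tau$. Hence $w\le W+\varrho+O(\tau m)$. Together with (15), this yields $\varrho=O(\delta^3m)$.

*Spurious vectors have little weight.* Say that $b$ *belongs to* $i$ if $\operatorname{dist}(b,a_i)\le\delta$. Call $b$ *spurious* if it belongs to no index. For spurious $b$ we have $|a_i^Tb|\le1-\delta^2/2$ for all $i$. By (8) and Lemma 1,

$$\|b^TU_{\mathbf 1}\|_q^q\le(1-\delta^2/2)(1+\beta)+\tau\le1-\delta^2/4.$$

If $W'$ is the total spurious weight, (16) now gives $w\le W-\delta^2W'/(4q)+O(\delta^3m)$. By (15), $W'=O(\delta m)$.

*The remaining rows give the sources.* Let $W_i$ be the total weight belonging to $i$. Let $g_i$ be the sum of $\operatorname{sign}(b^Ta_i)f_b$ over the vectors $b$ belonging to $i$. For such $b$, (7) and (13) give

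$$\|b^TU_c-\operatorname{sign}(b^Ta_i)c_iy_i\|_q=O(\delta).$$

Insert this in (16), and choose $c_i=\operatorname{sign}(w_i-\langle g_i,y_i\rangle)$. We obtain

$$\sum_i|w_i-\langle g_i,y_i\rangle|=O(\delta m).$$

We also have $\langle g_i,y_i\rangle\le(1+\tau)W_i$ and $\sum_iW_i\le w+O(\delta^3m)$. Hence $\sum_i|W_i-w_i|=O(\delta m)$.

Call $i$ *good* if $W_i$, $\langle g_i,y_i\rangle$ and $\langle s_i,y_i\rangle$ are all within $\sqrt\delta$ of $w_i$. By these bounds and (5), all but $O(\sqrt\delta m)$ indices are good. For good $i$,

$$\max(\|g_i\|_p,\|s_i\|_p)\le w_i+\sqrt\delta,\qquad \Big\|\frac{g_i+s_i}2\Big\|_p\ge\frac{w_i-\sqrt\delta}{1+\tau}.$$

Clarkson's inequality for $1<p\le2$ implies

$$\Big\|\frac{f+g}2\Big\|_p^q+\Big\|\frac{f-g}2\Big\|_p^q\le\max(\|f\|_p,\|g\|_p)^q.$$

Therefore $\|g_i-s_i\|_p=O(\delta^{1/(2q)})$.

*Clustering finds these rows.* Call a center *genuine* if it lies within $3\delta$ of a column of $A$. Each column has at most one genuine center. The $2\delta$-balls around the other centers are disjoint and contain only spurious vectors. There are thus at most $4W'/\gamma=O(\delta m)$ other centers, and the output has at most $m+O(\delta m)$ pairs.

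If $i$ is good, then $W_i\ge\gamma/4$, so the vectors belonging to $i$ are heavy. By maximality, some center lies within $1/3$ of $a_i$. A center is within $1/3$ of at most one column. Hence all but $O(\delta m)$ good indices have their own genuine center.

The $4\delta$-ball around the genuine center of $i$ contains every vector belonging to $i$, and its other vectors are spurious. These balls are disjoint. So all but $O(\sqrt\delta m)$ of them have spurious weight at most $\sqrt\delta$. For the remaining good indices, the sum in Step 4 is within $O(\delta^{1/(2q)})$ of $\pm s_i$ in $\|\cdot\|_p$.

Clipping does not increase any entry of the error, and it bounds each entry by $2$. Consequently,

$$\|\pm\hat s-s_i\|_2^2\le2\|\pm\hat s-s_i\|_p^p=O(\delta^{1/(2q)}).$$

Since $\|s_i\|_2^2\ge\gamma/2$, a small enough $\delta$ gives an $\eta$-separation. This choice depends only on $\varepsilon,\gamma,\eta$, and therefore so does $\zeta$. ∎

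**Remark 1:** If the signs are independent and symmetric given the magnitudes, no source is predictable, and Assumption 2.3 holds trivially. The next theorem treats the opposite case, in which nothing is assumed about the signs. Its hypothesis is a form of the *spread* condition from combinatorics [16].

**Theorem 4** *For all $\varepsilon,\gamma,\eta\in(0,1)$ there are $\theta_0,\nu,C_2>0$ with the following property. Suppose that Assumptions 1 and 2.1 hold, and that (2) holds for nonempty sets of every size. Let $1/m\le\theta\le\theta_0$ and $N\ge m^{C_2}$, and let the noise be as in Theorem 3. Then an $\eta$-separation can be computed from $X$ and $\theta$ in polynomial time, with probability at least $1-1/m$.*

*The amplitudes and signs at each time may depend arbitrarily on each other, on the active set, on the past and on $A$.*

*Proof.* We apply Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$. Then $\beta=\theta^{\varepsilon/2}$ and $\rho\le\beta^2$. Let $\zeta$ be the resulting constant, and put $\alpha=\varepsilon\zeta/8$. Only Assumption 2.3 needs to be checked.

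Fix $t$, the past and $\lambda$, and let $\Omega$ be the active set. For any fixed set $B$, expanding the product and using (2) gives

$$E\beta^{-|\Omega\cap B|}=E\prod_{i\in B}\big(1+(\beta^{-1}-1)1\{i\in\Omega\}\big)\le(1+\rho/\beta)^{|B|}\le e^{\beta|B|}. \tag{17}$$

Fix $J$, and let $B(\sigma_J)$ be the set of predictable indices outside $J$. Markov's inequality gives $\beta E|B(\sigma_J)|\le\theta m$. For each possible value $v$ of $\sigma_J$, conditional Jensen and (17) give

$$\log(1/\beta)\,E\big[\,|\Omega\cap B(v)|\ \big|\ \sigma_J=v\big]\le\beta|B(v)|+\log\frac1{P(\sigma_J=v)}.$$

The mean of the last term is the entropy of $\sigma_J$, which is at most $|J|\theta\log(2e/\theta)$. Averaging over $v$ and $J$, we get

$$E|\Omega\cap B(\sigma_J)|\le\theta m\,\frac{1+\alpha\log(2e/\theta)}{(\varepsilon/2)\log(1/\theta)}\le\frac{\zeta\theta m}2$$

for small $\theta_0$. Whether $i$ is active and predictable is independent of whether $i\in J$. Counting the indices in $J$ as well therefore multiplies the expectation by $1/(1-\alpha')\le2$. ∎

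**Corollary 1** *Fix $\omega\in(1/2,1]$ and $\gamma,\eta\in(0,1)$, and put $\varepsilon=\omega-1/2$. Let $A$ have unit columns, coherence at most $\theta^\varepsilon$, and $\|A\|^2\le\theta^{-\varepsilon}$. Suppose that Assumption 2.1 holds and that, for every $t$ and every nonempty $T$,*

$$P_t(\text{all sources in }T\text{ are active at time }t)\le\min(\theta,\theta^{\omega|T|}). \tag{18}$$

*Then, with $\theta$, $N$ and the noise as in Theorem 4, an $\eta$-separation can be computed in polynomial time with probability at least $1-1/m$.*

*If instead $\omega=1/2$, $\gamma\le1/2$ and $\eta<1/3$, no algorithm can guarantee success with probability above $1/2$. This holds for every $N$, even with orthogonal $A$ and no noise.*

*Proof.* For $l\ge2$ we have $\omega l\ge1+(2\omega-1)(l-1)$. So (18) implies (2) for all sets, with $\rho=\theta^{2\varepsilon}$. Assumption 1 holds, and Theorem 4 applies. The second statement is Example 2 below. ∎

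## 5 Examples

**Example 1 (strong dependence is allowed).** Let $Q$ be a large prime, and index $Q^2$ sources by $\mathbb F_Q^2$. Take as the active set the graph of a uniformly random polynomial with $r=\lceil Q/100\rceil+1$ coefficients. About one percent of the active sources then determine all the others.

With $\theta=1/Q$, a set of $l\le Q$ sources is active with probability at most $\theta^{\min(l,r)}$. Larger sets are never active. So (2) holds for all sets with $\rho=\theta^{1/100}$, and it still holds for any number of independent blocks. Under Assumption 1, Theorem 4 separates these sources with any amplitudes of modulus in $[1/2,1]$. All active sources may even share one value at each time.

In the remaining examples there is no noise, and the columns of $S$ are independent and identically distributed. We use the following observation. Suppose two models with $m$ sources give the same law of $X$, and each mixing vector of one is at distance more than $2/3$ from each mixing vector of the other. For $\eta<1/3$, no list is an $\eta$-separation of both, because $2(1-\eta)>1+\eta$. Every algorithm then fails on one of them with probability at least $1/2$.

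**Example 2 (the exponent $1/2$ is not enough).** Divide the sources into pairs. Activate each pair independently with probability $\theta$, with a value uniform on the unit circle. Then (18) holds with $\omega=1/2$, and Assumption 2.1 holds with $\gamma=1/2$. The law of $X$ is the same for $A=I$ and for the matrix that rotates every pair by $\pi/4$. Their columns are at distance at least $2\sin(\pi/8)>2/3$.

**Example 3 (unpredictability cannot be omitted).** This example uses Dirac combs, as in [17]. Fix $\theta$ and $h$, and let $Q\ge2h^2\theta^{-h}$ be a power of two. Index $m=n=Q^2$ coordinates by $\mathbb F_Q^2$, regarded as a vector space over $\mathbb F_2$. Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix.

The $Q+1$ $\mathbb F_Q$-lines $\ell$ through the origin partition the nonzero points. So do their binary orthogonal complements, and $H1_\ell=1_{\ell^\perp}$. Choose $2r$ distinct lines uniformly, where $\theta/4\le2r/(Q+1)\le\theta/2$. Put

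$$v=\sum_{j=1}^{2r}(-1)^j1_{\ell_j},\qquad s_x=(-1)^{c\cdot x}\,v(Lx+b),$$

where $b,c$ are uniform points and $L$ is a uniform invertible binary linear map, all independent.

The entries of $s$ lie in $\{0,\pm1\}$, and each is active with probability between $\theta/5$ and $\theta/2$. The images of two distinct points under $x\mapsto Lx+b$ lie on a common line with probability $1/Q$. Hence a set of $l$ sources, $2\le l\le h$, is active with probability at most

$$(\theta/2)^l+h^2/Q\le\theta^l.$$

Since $(Hs)_y=\pm(Hv)(L^{-T}(y+c))$, the same bounds hold for $Hs$. Both factorizations $X=IS=H(HS)$ thus satisfy Assumptions 1, 2.1 and 2.2, with $\rho=\theta$ and $\gamma=1/5$. Their mixing vectors are at distance at least $1$. No sparsity condition of the form (2) on sets of bounded size is therefore sufficient by itself.

**Example 4 (some sources must be lost).** Let $\theta\le1/4$ and $r=\lceil4/\theta^2\rceil$. In a block of $r+1$ sources, select each independently with probability $\theta$. Let $l$ be the number selected among the first $r$. If $l<\sqrt r$, which has probability at most $1/2$, set the block to zero.

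Otherwise, give these $l$ sources values that sum to zero and have moduli in $[1/4,1/2]$. If the last source is also selected, give it the value $1/8$ and add $\sqrt r/(8l)$ to each of the $l$ values. All active values have modulus in $[1/8,5/8]$, and in every case

$$s_{r+1}=r^{-1/2}\sum_{i\le r}s_i.$$

The data produced by $A=I$ are therefore also produced by only $r$ sources. Their mixing vectors are $(e_i+r^{-1/2}e_{r+1})/\sqrt{1+1/r}$, where the $e_i$ are the coordinate vectors. This matrix has squared norm at most $2$ and coherence $1/(r+1)$.

With any number of independent blocks, both models satisfy Assumptions 1 and 2.1, and (2) for all sets, with $\rho=\theta$, $\varepsilon=1/2$ and $\gamma=1/128$. A fraction of order $\theta^2$ of the sources is undetectable. So Theorems 3 and 4 cannot be strengthened to recover every source, or the exact number of sources.

## 6 Concluding remarks

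The proposal of [1], that sparsity can replace independence, holds in a strong form. For bounded sources of comparable power and mixing matrices satisfying Assumption 1, sparsity of small groups together with unpredictability permits approximate separation in polynomial time. The sources may be nonstationary, and their number may be unknown. When dependence is restricted only through (18), the critical exponent is $1/2$. Above it an efficient algorithm exists, and at it separation is impossible.

The algorithm follows the two stages of [1], but replaces $K$-means and linear programming by larger convex programs. Its exponent is very large, so the result concerns polynomial-time solvability and does not give a practical method. Under their stronger moment assumptions, the algorithms of [6, 7] recover every column and do not need incoherence. Two questions remain open here: whether a fast method achieves the same guarantees, and how the best attainable error depends on $\theta$.

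## References

[1] Li, Y., Cichocki, A., Amari, S., Shishkin, S., Cao, J. & Gu, F. (2003) Sparse representation and its applications in blind source separation. *Advances in Neural Information Processing Systems 16*.

[2] Zibulevsky, M. & Pearlmutter, B.A. (2001) Blind source separation by sparse decomposition in a signal dictionary. *Neural Computation* **13**(4):863-882.

[3] Georgiev, P., Theis, F. & Cichocki, A. (2005) Sparse component analysis and blind source separation of underdetermined mixtures. *IEEE Transactions on Neural Networks* **16**(4):992-996.

[4] Spielman, D.A., Wang, H. & Wright, J. (2012) Exact recovery of sparsely-used dictionaries. *Proc. COLT*.

[5] Arora, S., Ge, R. & Moitra, A. (2014) New algorithms for learning incoherent and overcomplete dictionaries. *Proc. COLT*. arXiv:1308.6273.

[6] Barak, B., Kelner, J.A. & Steurer, D. (2015) Dictionary learning and tensor decomposition via the sum-of-squares method. *Proc. STOC*.

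[7] Ma, T., Shi, J. & Steurer, D. (2016) Polynomial-time tensor decompositions with sum-of-squares. *Proc. FOCS*. arXiv:1610.01980.

[8] Awasthi, P. & Vijayaraghavan, A. (2018) Towards learning sparsely used dictionaries with arbitrary supports. *Proc. FOCS*. arXiv:1804.08603.

[9] Novikov, A. & White, S. (2022) Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.

[10] Bhaskara, A. & Tai, W.M. (2019) Approximate guarantees for dictionary learning. *Proc. COLT*. arXiv:1905.12091.

[11] Hazan, E. & Ma, T. (2016) A non-generative framework and convex relaxations for unsupervised learning. *Advances in Neural Information Processing Systems 29*.

[12] Bach, F., Mairal, J. & Ponce, J. (2008) Convex sparse matrix factorizations. arXiv:0812.1869.

[13] Grötschel, M., Lovász, L. & Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

[14] Burkholder, D.L. (1973) Distribution function inequalities for martingales. *Annals of Probability* **1**(1):19-42.

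[15] Tropp, J.A. (2015) An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8**(1-2):1-230.

[16] Frankston, K., Kahn, J., Narayanan, B. & Park, J. (2021) Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* **194**(2):475-495.

[17] Donoho, D.L. & Stark, P.B. (1989) Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics* **49**(3):906-931.
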